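# Zen-Law: A Zero-Shot Formula for the Best Achievable Error of ReLU Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Zen-NAS ranks neural architectures without training and without data. It relies on the $\Phi$-score, the logarithm of the expected input-gradient norm of a random network. We prove that this score determines the smallest error $\mathcal E$ that an architecture can achieve:
$$\log(1/\mathcal E)=(4+o(1))\,\Phi .$$
The limit is taken as the smallest number of channels grows, uniformly over all wiring diagrams, depths and ratios between widths. The task is regression or classification against any fixed smooth teacher built from arithmetic, $\exp$ and $\log$, under a curvature condition and, for classification, a margin condition. The constant $4$ does not depend on the teacher or on the input dimension. When no layer dominates the score, the law also covers teachers with ReLU units and convolutional students. As a consequence, every such teacher is approximated to $L^p$ error $\varepsilon$ with $\Theta(\log(1/\varepsilon))$ neurons, at constant width. Some restriction on the task is necessary: over all analytic tasks, no data-free score ranks architectures correctly.

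## 1 Introduction

Neural Architecture Search (NAS) needs a way to compare architectures that is cheaper than training them. Lin et al. [14] proposed to feed Gaussian noise to a network with Gaussian weights and measure how fast its features change. They called the resulting quantity the $\Phi$-score, and its numerically stable estimator the Zen-Score. Maximizing it produced strong ImageNet models.

Their explanation is that the score measures expressivity, that expressivity lowers the bias error, and that bias dominates on large datasets. This leaves two questions. First, the bias error depends on the task, while the score never sees the task. Why should one number order architectures correctly for many tasks at once? Second, their method is limited to vanilla, single-branch networks, and excludes irregular spaces such as DARTS [15] and RandWire [26]. What should be measured there?

We answer both questions for the bias error, that is, the error left by unlimited data and perfect optimization. Our tasks are given by a teacher, which is a finite program of arithmetic, $\exp$, $\log$ and ReLU steps. Networks with sigmoid, tanh, Swish, softmax attention, layer normalization or max-pooling are teachers in this sense. The contributions are the following.

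- We prove that the best achievable error is $e^{-(4+o(1))\Phi}$, for regression and for classification (Theorem 1). **One data-free number gives the exact error exponent, on every wiring diagram and at every depth.**
- We prove that every irregular architecture with enough channels contains a vanilla one of nearly the same score (Theorem 3).
- We show that a vanilla network can evaluate a whole teacher at the same leading cost as one multiplication (Theorem 4). This gives the optimal network size $\Theta(\log(1/\varepsilon))$ (Corollary 3).
- We show that no data-free score works for all analytic tasks (Theorem 5).

## 2 Related Work

Zero-shot proxies include the Zen-Score [14], synflow [23, 1] and the TE-NAS score [5]. Their support is mainly empirical, and the parameter count is often a competitive baseline [12]. Shu et al. [22] derive generalization upper bounds from gradient-based proxies in the kernel regime. An upper bound alone cannot certify that one architecture is better than another. Theorem 1 is two-sided.

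Our lower bound uses a known method. A ReLU network has few linear pieces along a line [24], so it cannot fit a curved function closely [27, 13, 21, 20]. We adapt this argument to general graphs and to decision boundaries.

Most of the work lies in the matching upper bound. Yarotsky's sawtooth construction [27] approximates the square with an error exponentially small in the depth. Lu et al. [16] obtain errors $N^{-cL}$ for polynomials at width $N$ and depth $L$, where $c$ decreases with the degree. For analytic functions, the constructions in [6, 7, 19] have polylogarithmic size, and Lai et al. [11] give bounds jointly in width and depth. For Hölder classes the optimal rate, with polynomially bounded weights, is given by Nagler [18]. That rate is governed by capacity and does not follow $\Phi$. Beyond quadratic targets, we know of no earlier result that identifies the constant in the exponent at unbounded depth, and of none that does so on general graphs.

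Several tools are borrowed. Gradient moments are expanded over paths in [9]. Digit extraction by networks goes back to [3]. Digit recurrences for $\exp$ and $\log$, and range reduction followed by a Taylor polynomial, are classical in computer arithmetic [17]. Theorem 3 combines dyadic pigeonholing of branching numbers, as in [4], with the random colouring used for domatic partitions [8]. Theorem 5 uses a standard comparison of entropy with pseudo-dimension.

## 3 Expressivity of Irregular Networks

This section defines the architectures and extends the $\Phi$-score to them. It then shows that the score counts paths.

### 3.1 Notations

The input dimension $d$ is fixed, and $\Omega=[0,1)^d$ carries Lebesgue measure. We write $[z]_+=\max(z,0)$.

### 3.2 Irregular and Vanilla Networks

An **architecture** $\mathcal A$ is a finite directed acyclic graph with one source $\mathrm{in}$, one sink $\mathrm{out}$, and no edge joining the two. Every other node $v$ is hidden and has $m_v$ channels. A network on $\mathcal A$ computes
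$$h_{\rm in}=x,\qquad h_v=\Big[b_v+\sum_{u\to v}\theta_{uv}h_u\Big]_+\in\mathbb R^{m_v},\qquad F=b+\sum_{u\to\rm out}\theta_u^\top h_u ,$$
with arbitrary real weights and biases. The architecture is **vanilla** if the graph is a single path. Convolutions are treated in Section 5.2.

Let $m(\mathcal A)=\min_v m_v$. The fan-in of a node is the total number of channels in its hidden predecessors. Let $\Delta(\mathcal A)$ be the largest fan-in, including that of $\mathrm{out}$. For $\lambda>0$ put
$$Z_\lambda=\sum_{\text{paths from in to out}}\ \ \prod_{v\text{ hidden, on the path}}\lambda m_v,\qquad Z=Z_1 .$$
A path with $L$ hidden nodes satisfies $m^L\le Z$. Hence, for $m\ge2$,
$$|\log Z_\lambda-\log Z|\le\frac{|\log\lambda|}{\log m}\,\log Z. \tag{1}$$

### 3.3 $\Phi$-Score as Path Count

**Definition 1** ($\Phi$-score, following [14]). Let $h$ concatenate the vectors $h_u$ with $u\to\mathrm{out}$. Draw $x$ and all weights independently from the standard Gaussian distribution, and set the biases to zero. Then
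$$\Phi(\mathcal A)=\log\mathbb E\,\|\nabla_xh\|_F .$$

Unlike in [14], no edge is removed before scoring.

**Lemma 1.** For $m\ge2$ we have $\Phi=\big(\tfrac12+O(1/\log m)\big)\log Z$. The implied constant depends only on $d$.

The proof is in Appendix A.

## 4 Zen-Law and Zero-Shot Search

In this section we define the tasks, state the law, and split it into three theorems whose proofs are in the appendices.

### 4.1 Teachers and Tasks

**Definition 2** (Teacher). Consider a finite sequence of functions $u_1,\dots,u_N$ on $[0,1]^d$. The first $d$ are the coordinates. Each later $u_i$ is a real constant or one of
$$u_j+u_k,\qquad u_ju_k,\qquad \exp u_j,\qquad \log u_j,\qquad [u_j]_+\qquad(j,k<i).$$
The argument of each logarithm must be positive on $[0,1]^d$. We call $f=u_N$ a **teacher**. It is **smooth** if no step $[u_j]_+$ is used.

Reciprocals and roots of positive quantities are obtained from $\exp$ and $\log$.

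**Definition 3** (Task and best error). A **task** is one of the following. In both cases the infimum is over all networks $F$ on $\mathcal A$.

- *Regression.* The teacher $f$ is $C^2$ with nonzero Hessian on some nonempty open subset of $\Omega$, and $1\le p<\infty$. Then $\mathcal E(\mathcal A)=\inf_F\|F-f\|_{L^p(\Omega)}$.
- *Classification.* The teacher satisfies the margin condition $\operatorname{vol}\{|f|\le\varepsilon\}=O(\varepsilon)$. Its decision boundary is curved somewhere: $f$ is $C^2$ near an interior zero $x^*$ with $\nabla f(x^*)\ne0$, and $e^\top\nabla^2f(x^*)e\ne0$ for some $e\perp\nabla f(x^*)$. Then $\mathcal E(\mathcal A)=\inf_F\operatorname{vol}\{\mathbf 1[F>0]\ne\mathbf 1[f>0]\}$.

The curvature conditions exclude tasks that a finite ReLU network solves exactly.

### 4.2 From $\Phi$-Score to Error

**Theorem 1** (Zen-Law). Fix a task, and let $\mathcal A_1,\mathcal A_2,\dots$ be any architectures with $m(\mathcal A_k)\to\infty$. Suppose that

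(a) the teacher is smooth, or

(b) $\log\Delta(\mathcal A_k)=o(\Phi(\mathcal A_k))$.

Then
$$\lim_{k\to\infty}\frac{\log(1/\mathcal E(\mathcal A_k))}{\Phi(\mathcal A_k)}=4 .$$

In case (a), nothing is assumed about the depth, the number of nodes or the degrees. They may grow arbitrarily faster than $m$. Condition (b) says that no single layer supplies a fixed fraction of the score. For vanilla networks of equal widths, it means that the depth tends to infinity.

The first ingredient is a lower bound that holds for every architecture.

**Theorem 2.** For each task there is $c>0$ such that $\mathcal E(\mathcal A)\ge cZ_3^{-2}$ for every $\mathcal A$.

The second reduces irregular networks to vanilla ones. Keeping only the best path of the graph is not enough, since $Z$ may come mostly from branching.

**Theorem 3.** For each $\eta\in(0,1)$ there is $m_0$ with the following property. If $m=m(\mathcal A)\ge m_0$, then there are widths $M_1,\dots,M_L$ with
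$$\sqrt m\le M_t\le\Delta(\mathcal A),\qquad \prod_tM_t\ge Z^{1-\eta},$$
such that every vanilla network of these widths is computed exactly by a network on $\mathcal A$.

The third shows that vanilla networks attain the lower bound.

**Theorem 4.** For each task and $\eta>0$ there are $K$ and $\delta>0$ with the following property. Let a vanilla architecture have widths $M_1,\dots,M_L\ge K$. If the teacher is smooth, or if $\max_tM_t\le(\prod_tM_t)^\delta$, then
$$\mathcal E\le\Big(\prod_tM_t\Big)^{-2+\eta}.$$

Evaluating the teacher step by step would divide the depth among its steps, and the exponent would then depend on the teacher. We instead spend almost all layers computing the monomials of $x$ to full precision. Each $\exp$ or $\log$ step is replaced by a Taylor expansion around a coarsely rounded value $q$. The teacher becomes a linear combination of the monomials, with coefficients that are polynomials in the values $q$ and $e^{\pm q}$. A network can multiply by such coefficients to arbitrary precision while it reads the few digits of $q$.

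**Proof of Theorem 1.** Theorem 2 and (1) give $\log(1/\mathcal E)\le(2+o(1))\log Z$. Fix $\eta\in(0,1)$ and apply Theorem 3. For large $k$, the resulting widths meet the hypotheses of Theorem 4. In case (b) this follows from $M_t\le\Delta$ and Lemma 1. Therefore $\log(1/\mathcal E)\ge(2-\eta)(1-\eta)\log Z$ for large $k$. Let $\eta\to0$ and use Lemma 1. ∎

### 4.3 Maximizing the Score

**Corollary 1.** Let $\mathcal S_k$ be finite search spaces, subject to any budgets, whose smallest channel number tends to infinity. Let $\mathcal A_k^*$ maximize $\Phi$ on $\mathcal S_k$. Then for every task with a smooth teacher,
$$\log\frac1{\mathcal E(\mathcal A_k^*)}\ge(1-o(1))\max_{\mathcal A\in\mathcal S_k}\log\frac1{\mathcal E(\mathcal A)} .$$

**Proof.** Apply Theorem 1 to the maximizers of $\Phi$ and to the minimizers of $\mathcal E$. ∎

## 5 Comparisons and Scope

### 5.1 $\Phi$-Score versus Other Zero-Shot Proxies

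Parameter count and FLOPs do not share the property in Corollary 1. For a smooth teacher, three layers of width $N$ have $O(N^2)$ parameters and error $N^{-6+o(1)}$. One layer of width $N^{5/2}$ has more parameters and more FLOPs, but its error is $N^{-5+o(1)}$.

### 5.2 Convolutional Networks

Fix an image resolution. In a **convolutional architecture**, each channel is a feature map of this resolution. Each edge into a hidden node is a zero-padded convolution of stride one and odd kernel size at least $3$. The output is an affine function of global averages. Define $m$, $\Delta$ and $Z$ from the channel numbers, and $\Phi$ by Definition 1.

**Corollary 2.** Theorem 1(b) holds for convolutional architectures.

The proof is in Appendix E.

### 5.3 Network Size versus Earlier Bounds

**Corollary 3.** For every regression task, the least number of neurons that achieves error $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. This order is attained at constant width.

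**Proof.** For the upper bound, use Theorem 4 with $\eta=1$, all widths equal to $K$, and $L\ge1/\delta$. For the lower bound, an architecture with $n$ neurons has $Z_3\le\prod_v(1+3m_v)\le4^n$. Now apply Theorem 2. ∎

For smooth teachers, the general analytic theory gives size $O(\log^{d+1}(1/\varepsilon))$ [19]. The bound for rational functions in [25] is also a higher power of the logarithm. Those results hold in the uniform norm, whereas ours is for $p<\infty$.

### 5.4 Limits of Data-Free Ranking

Some lower bound on the channels is needed. Take a vanilla network whose first layer has one channel. It computes a function of one linear form, so it cannot approximate $|x|^2$ for $d\ge2$, however large its score.

A restriction on the task is needed too, and this is true for every score. Write $\mathcal E(\mathcal A;g)$ for the best $L^p$ error on a target $g$.

**Theorem 5.** Let $d=3$ and $1\le p<\infty$. There are vanilla architectures $\mathcal A_k,\mathcal B_k$ with $m(\mathcal A_k),m(\mathcal B_k)\to\infty$, and a real analytic function $g$, such that
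$$\frac{\log(1/\mathcal E(\mathcal A_k;x_1^2))}{\log(1/\mathcal E(\mathcal B_k;x_1^2))}\to\infty,\qquad\frac{\log(1/\mathcal E(\mathcal A_k;g))}{\log(1/\mathcal E(\mathcal B_k;g))}\to0 .$$

For large $k$, any score that depends only on the architecture therefore misranks this pair on one of the two targets. The proof is in Appendix F.

## 6 Conclusion

For tasks given by a fixed teacher, the $\Phi$-score is asymptotically one quarter of $\log(1/\mathcal E)$. This explains how a score can rank architectures without data, and it extends the score to irregular design spaces.

The result concerns the best choice of weights, which may be very large. It does not say that gradient descent finds them. The required number of channels depends on the teacher, and our proof makes it far larger than practical widths. The effects of kernel size and resolution lie within the $o(1)$ term. We have also not analysed the Batch Normalization estimator of $\Phi$ used in [14].

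## A Proof of Lemma 1

Put $X_v=\|\nabla h_v\|_F^2$ and $Y_v=\sum_{u\to v}X_u$, so that $X_{\rm in}=d$. Condition on $x$ and on the weights of all nodes before $v$ in a topological order. The gradient $g$ of one pre-activation at $v$ is then a centred Gaussian vector, with $\mathbb E|g|^2=Y_v$ and $\mathbb E|g|^4\le3Y_v^2$.

Negating the weights of this channel preserves $|g|$ and negates the pre-activation. The pre-activation is almost surely nonzero, unless all predecessors are inactive, in which case $g=0$. Hence, conditionally,
$$\mathbb EX_v=\tfrac12m_vY_v,\qquad\mathbb EX_v^2\le3m_v^2Y_v^2 .$$
Let $Y=Y_{\rm out}=\|\nabla h\|_F^2$. Induction and Minkowski's inequality give $\mathbb EY=dZ_{1/2}$ and $(\mathbb EY^2)^{1/2}\le dZ_{\sqrt3}$.

Hölder's inequality gives $\mathbb EY\le(\mathbb E\sqrt Y)^{2/3}(\mathbb EY^2)^{1/3}$. Together with Jensen's inequality, this yields
$$\sqrt d\;Z_{1/2}^{3/2}\big/Z_{\sqrt3}\ \le\ e^\Phi\ \le\ \sqrt{dZ_{1/2}} .$$
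Now apply (1) and $Z\ge m$. ∎

## B Proof of Theorem 2

**Lemma 2.** Let $\gamma$ be a continuous curve, defined on an interval. Suppose that every affine function either vanishes identically along $\gamma$ or has at most two zeros on it. Then, for any network on $\mathcal A$, fewer than $Z_3$ breakpoints cut the interval into pieces on whose interiors the activation pattern is constant.

**Proof.** Let $n_v$ be the number of pieces needed for $v$ and its ancestors, so $n_{\rm in}=1$. The partitions for the predecessors of $v$ have a common refinement with at most $\sum_{u\to v}n_u$ pieces. On each piece, the pre-activations at $v$ are affine functions of $\gamma$, and they add at most $2m_v$ breakpoints. Thus $n_v\le3m_v\sum_{u\to v}n_u$, and so $\sum_{u\to\rm out}n_u\le Z_3$. ∎

The lemma applies to segments and to strictly convex plane arcs. We use curves parametrized by $[-2a,2a]$, with $a$ depending only on the task, and put $\tau=a/(2Z_3)$. Call $t\in[-a,a]$ **good** if $[t-\tau,t+\tau]$ contains no breakpoint. On each curve, the good values have measure at least $a$.

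*Regression.* Choose orthonormal coordinates $(t,w)$ and a box $[-2a,2a]\times W\subset\Omega$ on which $|\partial_t^2f|\ge c_0>0$. Apply Lemma 2 to each segment $t\mapsto(t,w)$. At a good $t$, the second difference of $F$ with step $\tau$ vanishes. That of $f$ has absolute value at least $c_0\tau^2$. Integrating over the good pairs $(t,w)$ gives
$$4\|F-f\|_{L^p}\ge4\|F-f\|_{L^1}\ge c_0\tau^2a\operatorname{vol}(W).$$

*Classification.* Choose orthonormal coordinates $(t,y,w)$ at $x^*$, with $t$ along $e$ and $y$ along $\pm\nabla f(x^*)$. Near $x^*$ the decision boundary is a $C^2$ graph $y=\varphi(t,w)$, and $f$ has opposite signs on its two sides. Choose the direction of $y$, and a small box $[-2a,2a]\times W$, so that $\partial_t^2\varphi\ge c_0>0$ there.

For $w\in W$ and $0<s<c_0\tau^2/2$, apply Lemma 2 to the arc
$$\gamma(t)=(t,\ \varphi(t,w)-s,\ w).$$
The points $\gamma(t\pm\tau)$ lie below the graph. Their midpoint lies above it, by at least $c_0\tau^2/2-s>0$.

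If $t$ is good, the two points have the same activation pattern. The set of inputs with a given pattern is convex, and $F$ is affine on it. So the value of $F$ at the midpoint is the average of its values at the two points. At least one of the three points is therefore misclassified.

Each of the three points is an injective, volume-preserving function of $(t,s,w)$. Hence $3\mathcal E\ge a\operatorname{vol}(W)\,c_0\tau^2/2$. ∎

## C Proof of Theorem 3

Put $\beta=\eta/4$, $j_0=\lfloor\log_2m\rfloor$ and $M(j)=\lfloor2^j/j\rfloor$. Throughout, $m$ is large in terms of $\beta$.

**Levels.** For $v\ne\mathrm{in}$, define $z(v)=\sum_{u\to v}m_uz(u)$, where the source contributes $1$. Then $z(\mathrm{out})=Z$. The level of $v$ is $\lfloor\log_2z(v)\rfloor$. It increases by at least $j_0$ along every edge that leaves a hidden node.

**Profiles.** A profile is a sequence of integers
$$\pi=(\ell_1;\,j_1,\ell_2;\,\dots;\,j_{t-1},\ell_t),\qquad\ell_1\ge0,\quad j_i\ge j_0,\quad\ell_{i+1}\ge\ell_i+j_0 .$$
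We attach a random set of nodes $V_\pi$ to each profile. The set $V_{(\ell_1)}$ consists of the successors of the source that have level $\ell_1$.

For an extension $\pi'=(\pi;j,\ell)$, colour all channels of the hidden nodes in $V_\pi$ independently and uniformly with $M(j)$ colours. Fresh randomness is used for each $\pi'$. A node $v$ belongs to $V_{\pi'}$ if

1. its level is $\ell$;
2. the total number of channels in its predecessors from $V_\pi$ lies in $[2^j,2^{j+1})$;
3. these channels show all $M(j)$ colours.

Given the first two conditions, the third fails with probability at most $M(j)e^{-2^j/M(j)}\le(2/e)^j\le\frac12$.

**Many paths follow a profile.** Consider a path $(\mathrm{in},v_1,\dots,v_L,v_{L+1}=\mathrm{out})$, and give it weight $\prod_{t\le L}m_{v_t}$. It *follows* the profile $(\ell_1;\dots;j_L,\ell_{L+1})$ if $v_t\in V_{\pi_t}$ for all $t$, where $\pi_t$ is the prefix ending at $\ell_t$.

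Suppose that $v_1,\dots,v_t$ follow $\pi_t$. This event and the set $V_{\pi_t}$ depend only on the colourings attached to $\pi_t$ and its prefixes. Since $v_t\in V_{\pi_t}$ has at least $m$ channels, exactly one extension of $\pi_t$ satisfies conditions 1 and 2 for $v_{t+1}$. Its colouring is fresh, so condition 3 holds with conditional probability at least $\frac12$.

The path therefore follows some profile with probability at least $2^{-L}$. By averaging, we can fix the colourings so that the paths which follow a profile have total weight at least $Z_{1/2}$. By (1), this is at least $Z^{1-\beta}$.

**One profile is large.** Summing backwards from the sink and using condition 2, the paths that follow a given profile have total weight at most $2^L\,2^{j_1+\dots+j_L}$. Let $J$ be the largest value of $j_1+\dots+j_L$ among profiles followed by some path. For such a profile, $2^{\ell_{L+1}}\le Z$. So its total weight is at most
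$$2^{(1+\beta)J}Z^\beta\cdot2^L\,2^{-\beta(j_1+\dots+j_L)}\,2^{-\beta\ell_{L+1}} .$$
Sum over $L$, $\ell_1$, the $j_t$ and the increments $\ell_{t+1}-\ell_t$. With $B=(1-2^{-\beta})^{-1}$, we get
$$Z^{1-\beta}\le2^{(1+\beta)J}Z^\beta\cdot B\sum_{L\ge1}\big(2B^22^{-2\beta j_0}\big)^L\le2^{(1+\beta)J}Z^\beta .$$
Hence $2^J\ge Z^{1-3\beta}$.

Take a profile attaining $J$ and put $M_t=M(j_t)$. For large $m$ we have $M_t\ge2^{(1-\beta)j_t}\ge\sqrt m$. It follows that $\prod_tM_t\ge Z^{1-4\beta}=Z^{1-\eta}$. Condition 2 gives $M_t\le\Delta$.

**Simulation.** The sets $V_{\pi_1},\dots,V_{\pi_L}$ have distinct levels, all below that of the sink. They are thus disjoint sets of hidden nodes. Give $V_{\pi_t}$ the colouring attached to $\pi_{t+1}$.

Take any vanilla network of widths $M_1,\dots,M_L$. Let each channel of colour $i$ in $V_{\pi_t}$ compute neuron $i$ of layer $t$. For $t=1$ the channel reads the input. For $t>1$, condition 3 lets it read one copy of every neuron of layer $t-1$. The sink does the same for layer $L$. All other weights are set to zero. ∎

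## D Proof of Theorem 4

We take $\eta<1/4$ and prove the bound with exponent $-2+5\eta$, which suffices. The **mass** of a set of layers is the sum of their values $\log_2M_t$, and $T$ is the total mass. Constants $C$ depend only on the task and on $\eta$. The threshold $K$ is chosen last. Since $T\ge\log_2K$, we may assume that $T$ is large.

### D.1 Useful Lemmas

Use the exponent $p$ of the task, or $p=1$ for classification. Let $\mathcal G$ be a finite-dimensional space of bounded measurable functions on $\Omega$ that contains the constants. We call $\mathcal G$ **available** after $t$ layers if a basis of it, viewed as a vector $g$, is an $L^p$ limit of affine images of layer $t$. The weights may vary along the sequence. The affine functions of $x$ are available after zero layers.

Let $\psi$ be a ReLU network with one hidden layer of at most $M_{t+1}$ neurons. If $g$ is available after $t$ layers, then $\psi\circ g$ is available after $t+1$ layers, because $\psi$ is Lipschitz. Limits in $L^p$ of available vectors are available. Constructions can run side by side, and their widths add.

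It is enough to find a function $G$, available after the last layer, with
$$\sup_\Omega|G-f|\le C\,2^{-2(1-2\eta)T}. \tag{2}$$
Call the right side $\varepsilon_*$. For regression, (2) gives $\mathcal E\le\varepsilon_*$. For classification, networks converge to $G$ in measure, so $\mathcal E\le\operatorname{vol}\{|f|\le2\varepsilon_*\}\le C\varepsilon_*$. In both cases the constant is at most $2^{\eta T}$ for large $T$.

**Lemma 3** (Switching). Let $\mathcal G$ be available, and let $V_0,\dots,V_{R-1}\in\mathcal G^n$. Let $a:\Omega\to\{0,\dots,R-1\}$ satisfy $\{a\ge i\}=\{U_i\ge0\}$ for some $U_1,\dots,U_{R-1}\in\mathcal G$. Then $x\mapsto V_{a(x)}(x)$ is available after one more layer of width $2nR$.

**Proof.** For $U,V\in\mathcal G$, as $\Lambda\to\infty$,
$$[V+\Lambda U+\sqrt\Lambda]_+-[\Lambda U+\sqrt\Lambda]_+\longrightarrow V\,\mathbf 1[U\ge0]$$
at every point. The left side is bounded by $|V|$, so the convergence also holds in $L^p$. The case $U=0$ copies $V$. Apply this to each coordinate of each term in
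$$V_a=V_0+\sum_{i\ge1}(V_i-V_{i-1})\,\mathbf 1[U_i\ge0].\qquad∎$$

For an integer $r\ge1$, let $\mathcal P_r$ be the span of the functions $q^je^{kq}$, for integers $0\le j\le r$ and $|k|\le r$. This space is invariant under translations of $q$.

**Lemma 4** (Rounding). Let $\mathcal G$ be available and let $u\in\mathcal G$. Let $y=u$, or let $u>0$ and $y=\log u$. Suppose $y$ takes values in $[B_0,B_1)$. Given positive integers $R_1,\dots,R_n$, put $\omega=\prod_tR_t$. Let $q$ be $y$ rounded down to the grid that divides $[B_0,B_1)$ into $\omega$ equal parts. Then
$$\operatorname{span}\{P(q)\,g:\ P\in\mathcal P_r,\ g\in\mathcal G\}$$
is available after $n$ more layers, of widths $2R_t\dim\mathcal P_r\dim\mathcal G$.

**Proof.** Let $q_t$ be the rounding with step $\tau_t=(B_1-B_0)/(R_1\cdots R_t)$, and let $\mathcal G_t$ be the corresponding span. Then $q_0=B_0$ and $\mathcal G_0=\mathcal G$.

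We have $q_t=q_{t-1}+a\tau_t$ for a digit $a\in\{0,\dots,R_t-1\}$. In the two cases, $a\ge i$ is equivalent to
$$u-q_{t-1}-i\tau_t\ge0\qquad\text{or}\qquad u-e^{i\tau_t}e^{q_{t-1}}\ge0 .$$
Both left sides lie in $\mathcal G_{t-1}$. For each fixed $i$, translation invariance gives $P(q_{t-1}+i\tau_t)g\in\mathcal G_{t-1}$. Lemma 3 makes $\mathcal G_t$ available. ∎

We apply Lemma 4 a bounded number of times in parallel, always with bounded $r$ and $\dim\mathcal G$. So we may take $R_t$ to be the largest power of two not exceeding $M_t/C$. For large $K$, this is at least $M_t^{1-\eta}$. A run of layers of mass $\mu$ therefore gives a power of two
$$\omega\ge2^{(1-\eta)\mu}. \tag{3}$$
Any smaller power of two is obtained by lowering the $R_t$.

By polarization, there are affine functions $t_1,\dots,t_k:\Omega\to[0,1)$, with $k$ depending only on $d$ and $r$, such that every polynomial of degree at most $r$ can be written as
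$$Q(x)=\sum_{i=1}^kp_i(t_i(x)),\qquad\deg p_i\le r. \tag{4}$$
We choose the $p_i$ to depend linearly on $Q$. If $q_i$ is $t_i$ rounded down with step $1/\omega$, then
$$\big|\,p_i(t_i)-p_i(q_i)-p_i'(q_i)(t_i-q_i)\,\big|\le\omega^{-2}\sup_{[0,1]}|p_i''| . \tag{5}$$
Applying Lemma 4 to the space of affine functions makes the tangent value $p_i(q_i)+p_i'(q_i)(t_i-q_i)$ available.

**Lemma 5** (One layer). If $f$ is $C^\infty$ near $[0,1]^d$, then one hidden layer of width $M$ approximates $f$ uniformly on $\Omega$ within $C_fM^{-2}$.

**Proof.** Multiply $f$ by a smooth cutoff and extend it periodically. On $\Omega$ this gives $f=\sum_{n\in\mathbb Z^d}a_n\cos(n\cdot x+\phi_n)$, where $a_n$ decays faster than any power of $|n|$.

Give the term $n$ a budget of $M_n=\lfloor cM(1+|n|)^{-d-1}\rfloor$ neurons, with $c=c(d)$ chosen so that $\sum_nM_n\le M$. If $M_n\ge1$, interpolate the term linearly on $M_n$ equal intervals of the range of $n\cdot x$. If $M_n=0$, omit it. In both cases the error is $O_d\big(|a_n|(1+|n|)^{2d+4}M^{-2}\big)$. These errors are summable. ∎

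### D.2 Proof of Eq. (2) When No Late Layer Is Heavy

Call the $\exp$, $\log$ and ReLU steps of the teacher **special**, and let $D$ be their number. Put $\delta=\eta/(2D+2)$. A layer is **heavy** if its mass exceeds $\delta T$. It is **late** if the layers after it have mass less than $\eta T$.

In this subsection no late layer is heavy. This covers the hypothesis $\max_tM_t\le(\prod_tM_t)^\delta$.

Working backwards from the last layer, cut off $D$ consecutive blocks. Each is the shortest run with mass at least $\delta T$. Inductively, all layers used are late, so each block has mass less than $2\delta T$. The remaining initial layers, which we call the **head**, have mass at least $(1-\eta)T$.

**A polynomial version of the teacher.** Put $s=\lceil4/\delta\rceil$ and $B=1+\max_i\sup|u_i|$. Introduce a variable $q_i\in[-B,B]$ for each $\exp$ or $\log$ step, and a variable $\sigma_i\in\{0,1\}$ for each ReLU step. Define $\tilde u_i$ by running the teacher's program with its special steps replaced as follows:
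$$\begin{aligned}
u_i=\exp u_j:&\qquad\tilde u_i=e^{q_i}\sum_{n=0}^{s-1}\frac{(\tilde u_j-q_i)^n}{n!},\\
u_i=\log u_j:&\qquad\tilde u_i=q_i-\sum_{n=1}^{s-1}\frac{(1-\tilde u_je^{-q_i})^n}{n},\\
u_i=[u_j]_+:&\qquad\tilde u_i=\sigma_i\tilde u_j .
\end{aligned}$$
There is an $r$, depending only on the teacher and on $s$, such that
$$\tilde u_i=\sum_{|\alpha|\le r}c_{i,\alpha}(q,\sigma)\,x^\alpha .$$
Each $c_{i,\alpha}$ is a linear combination of products with one factor for each special step $l\le i$. That factor is $P(q_l)$ with $P\in\mathcal P_r$ for an $\exp$ or $\log$ step, and $1$ or $\sigma_l$ for a ReLU step.

**The head.** Put $\varepsilon=2^{-2(1-\eta)^2T}$. By (3), (4) and (5), the head makes available functions $g_\alpha$, for $|\alpha|\le r$, with $g_0=1$ and $|g_\alpha-x^\alpha|\le C\varepsilon$. Define
$$\hat u_i=\sum_{|\alpha|\le r}c_{i,\alpha}(q,\sigma)\,g_\alpha .$$
The coefficients are bounded. So for every choice of $q$ and $\sigma$,
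$$|\hat u_i-\tilde u_i|\le C\varepsilon. \tag{6}$$

**The blocks.** We now choose $q_i$ and $\sigma_i$ as functions of $x$, using one block for each special step. We maintain two claims after step $i$.

1. The span of all products of one $g_\alpha$ with one factor for each special step $l\le i$ is available. In particular, so are $\hat u_1,\dots,\hat u_i$.
2. For all $j\le i$, we have $|\tilde u_j-u_j|\le C\varepsilon$ on $\Omega$.

The spaces in the first claim have bounded dimension. Inputs, constants, sums and products preserve both claims and use no layers.

Let step $i$ be special, with argument $u_j$. By (6) and the second claim, $|\hat u_j-u_j|\le C\varepsilon$. Put $\rho=2^{-(1-\eta)\delta T}$, and note that $\rho^s\le2^{-2T}\le\varepsilon$.

*Exponential step.* For large $T$, the function $\hat u_j$ takes values in $[-B,B)$. Apply Lemma 4 on the next block, and let $q_i$ be the rounding of $\hat u_j$. This gives the first claim. By (3), $|\tilde u_j-q_i|\le C(\rho+\varepsilon)$. Taylor's theorem gives
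$$|\tilde u_i-\exp\tilde u_j|\le C(\rho+\varepsilon)^s\le C\varepsilon .$$
The second claim follows because $\exp$ is Lipschitz on bounded sets.

*Logarithm step.* The function $u_j$ is bounded away from zero. For large $T$, so are $\hat u_j$ and $\tilde u_j$, and $\log\hat u_j$ takes values in $[-B,B)$. Let $q_i$ be the rounding of $\log\hat u_j$ given by Lemma 4. Then $|1-\tilde u_je^{-q_i}|\le C(\rho+\varepsilon)$. Taylor's theorem gives $|\tilde u_i-\log\tilde u_j|\le C\varepsilon$, and both claims follow.

*ReLU step.* Put $\sigma_i=\mathbf 1[\hat u_j\ge0]$. Lemma 3 gives the first claim in one layer, and the rest of the block copies. Wherever $\sigma_i\ne\mathbf 1[u_j\ge0]$, we have $|u_j|\le C\varepsilon$. Hence $|\sigma_i\tilde u_j-[u_j]_+|\le C\varepsilon$ everywhere.

After the last step, $G=\hat u_N$ is available and $|G-f|\le C\varepsilon$. This proves (2).

### D.3 Proof of Eq. (2) When a Late Layer Is Heavy

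By the hypothesis of Theorem 4, the teacher is now smooth. So $f$ is $C^\infty$ near the closed cube. Let layer $b$ be late and heavy, and let $\mu$ be the mass of the layers before it. Then
$$\mu+\log_2M_b\ge(1-\eta)T .$$
The layers after $b$ will only copy the result.

If $\mu<\eta T$, then $M_b\ge2^{(1-2\eta)T}$. Copy $x$ up to layer $b$ and apply Lemma 5. This gives (2).

Now suppose $\mu\ge\eta T$. Put $\kappa=\eta\delta/d$, $\nu=2^{\lfloor\kappa T\rfloor}$ and $r=\lceil2/\kappa\rceil$. Divide $\Omega$ into $\nu^d$ equal half-open cubes, numbered lexicographically by $J\in\{0,\dots,\nu^d-1\}$.

On cube $J$, a Taylor polynomial $Q_J$ of degree $r$ approximates $f$ within $C\nu^{-r}\le C2^{-2T}$. Use (4) to write $Q_J=\sum_{i\le k}p_{J,i}(t_i)$. All coefficients are bounded by $C$.

Use the layers before $b$ to round each $t_i$ to $q_i$ with step $1/\omega$, where $\omega\ge2^{(1-\eta)\mu}$. In parallel, round each coordinate of $x$ with step $1/\nu$. This is possible because $\nu\le\omega$. The cube number $J(x)$ is linear in the rounded coordinates, so it is available.

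Since layer $b$ is heavy, $\nu^d\le2^{\eta\delta T}\le M_b^\eta$. For large $K$ we therefore have
$$R:=\big\lfloor M_b/(2k\nu^d)\big\rfloor\ge M_b^{1-\eta}/(4k).$$
For each $i$, consider the index
$$a_i=\big\lfloor R\,\big(J+\omega(t_i-q_i)\big)\big\rfloor\in\{0,\dots,R\nu^d-1\}.$$
It is the floor of an available function, so it meets the hypothesis of Lemma 3. It determines both $J$ and the next digit $a=\lfloor R\omega(t_i-q_i)\rfloor$.

For fixed values of $J$ and $a$, put $q=q_i+a/(R\omega)$. The function
$$p_{J,i}(q)+p_{J,i}'(q)(t_i-q)$$
is available before layer $b$. Lemma 3 selects the one indexed by $a_i$, using $2R\nu^d$ neurons. All $k$ selections fit in layer $b$.

Let $G$ be the sum of the selected functions. By (5), applied with step $1/(R\omega)$,
$$|G-f|\le C(R\omega)^{-2}+C2^{-2T}\le C\,2^{-2(1-\eta)^2T}.$$
This proves (2) and completes the proof of Theorem 4. ∎

## E Proof of Corollary 2

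Let the image have $P$ positions and side lengths at most $S$.

*The score.* Repeat Appendix A, with $X_v$ summed over positions. Each position lies in at least one and at most $P$ kernel windows. Conditionally, therefore,
$$\tfrac12m_vY_v\le\mathbb EX_v\le\tfrac12Pm_vY_v,\qquad\mathbb EX_v^2\le3P^2m_v^2Y_v^2 .$$
By (1), Lemma 1 still holds.

*The lower bound.* A convolutional network is an ordinary network with $Pm_v$ channels at node $v$. Theorem 2 gives $\mathcal E\ge cZ_{3P}^{-2}$.

*The upper bound.* The simulation in Appendix C works for feature maps as well. It yields a vanilla convolutional network with $3\times3$ kernels. We use its first $S+2$ layers, and a bounded number of channels, to place the whole image at every position.

The first layer copies $x$ and creates the constant map $1$. The next $S$ layers shift these maps. Position $z$ then holds, for all $\|e\|_\infty\le S$, the zero-padded pixel $x_{z+e}$ and the indicator that $z+e$ lies in the image. The vector $I_z$ of these indicators determines $z$.

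For each pair of positions $z',z''$, and each input channel, the next layer computes at position $z$ the value
$$\big[x_{z+z''-z'}-\|I_z-I_{z'}\|_1\big]_+ .$$
The Hamming distance here is affine in the binary vector $I_z$. The value is $x_{z''}$ if $z=z'$, and zero otherwise. Summing over $z'$ gives $x_{z''}$ at every position.

The remaining layers use only the centres of their kernels, so they simulate any ordinary vanilla network of their widths. Global averaging returns its output. The mass lost is at most $(S+2)\log_2\Delta=o(\log Z)$. The proof of Theorem 1(b) now applies. ∎

## F Proof of Theorem 5

We use two published bounds.

- ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$ [2].
- A class of $[-1,1]$-valued functions with pseudo-dimension $V$ has an $\varepsilon$-cover of size at most $e(V+1)(4e/\varepsilon)^V$ in $L^1$ of any probability measure [10].

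Let $\mathcal A_k$ have $k^{10}$ layers of width $k$. Let $\mathcal B_k$ have one layer of width $2^{k^9}$. For the target $x_1^2$, Theorem 1 and Lemma 1 show that $\log(1/\mathcal E)$ has order $k^{10}\log k$ for $\mathcal A_k$ and order $k^9$ for $\mathcal B_k$. This gives the first limit.

For the second, let $\xi_n$ be independent and uniform on $[-1,1]$, and put
$$g(x)=\sum_{n\in\{1,2,\dots\}^3}\xi_n\,e^{-\|n\|_1}\cos(2\pi n\cdot x).$$
This function is analytic and satisfies $|g|<1$. Lemma 5 gives $\log(1/\mathcal E(\mathcal B_k;g))\ge k^9$ for large $k$.

Put $r=k^8$ and $\varepsilon=e^{-6r}$. Suppose $g$ lies within $L^1$ distance $2\varepsilon$ of a given function. Comparing Fourier coefficients confines each $\xi_n$ with $n\in\{1,\dots,r\}^3$ to a fixed interval of length $8\varepsilon e^{3r}$. This has probability at most
$$(4e^{-3r})^{r^3}\le e^{-r^4}=e^{-k^{32}} .$$

Clip the networks on $\mathcal A_k$ to $[-1,1]$. This increases neither their error nor their pseudo-dimension, which is $O(k^{22}\log k)$. The clipped class has an $\varepsilon$-cover of size $\exp(O(k^{30}\log k))$. Since the $L^p$ norm dominates the $L^1$ norm,
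$$\Pr\big[\mathcal E(\mathcal A_k;g)<\varepsilon\big]\le\exp\big(O(k^{30}\log k)-k^{32}\big).$$
These probabilities are summable. By the Borel–Cantelli lemma, almost every $g$ satisfies $0\le\log(1/\mathcal E(\mathcal A_k;g))\le6k^8$ for all large $k$. This gives the second limit. ∎
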